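# Coordinate Splits and the Split Closure of a Strictly Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dadush, Dey and Vielma proved that finitely many split disjunctions define the split closure of a compact strictly convex set with rational affine hull. Their proof depends on the polyhedrality of the Chvátal-Gomory closure of a strictly convex body. This note gives a short, self-contained proof that uses neither Chvátal-Gomory cuts nor Diophantine approximation, and needs no reduction to the full dimensional case. The key point is that the disjunctions on single variables already confine the split closure to a polytope whose vertices are integer points or relative interior points of the set.

*Keywords:* Split Closure, Strict Convexity, Non-Linear Integer Programming

## 1. Introduction

A cutting plane tightens a convex relaxation of an integer program while keeping all of its integer points. Many cutting planes come from split disjunctions [3, 6]. For $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$, no integer point satisfies $\pi_0<\langle\pi,x\rangle<\pi_0+1$. Hence a convex set $C\subseteq\mathbb R^n$ has the same integer points as its subset

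$$C^{\pi,\pi_0}:=\operatorname{conv}\{x\in C:\ \langle\pi,x\rangle\le\pi_0\ \text{ or }\ \langle\pi,x\rangle\ge\pi_0+1\}.$$

Applying all such disjunctions at once gives the split closure.

**Definition 1.1.** *For a closed convex set $C\subseteq\mathbb R^n$ and $D\subseteq\mathbb Z^n\times\mathbb Z$, put $SC_D(C):=\bigcap_{(\pi,\pi_0)\in D}C^{\pi,\pi_0}$. The choice $D=\mathbb Z^n\times\mathbb Z$ gives the split closure $SC(C)$.*

Cook, Kannan and Schrijver [6] showed that the split closure of a rational polyhedron is a polyhedron; see [1, 2] for later proofs. Dadush, Dey and Vielma [9] studied strictly convex sets. They showed that the split closure of an ellipsoid can fail to be polyhedral, and they proved the finiteness theorem below.

**Definition 1.2.** *A set $C$ is strictly convex if the open segment between any two distinct points of $C$ lies in the relative interior $\operatorname{relint}(C)$. An affine subspace is rational if it is the solution set of a linear system with rational data.*

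**Theorem 1.3** ([9])**.** *If $C\subseteq\mathbb R^n$ is compact and strictly convex, and its affine hull is rational, then $SC(C)=SC_D(C)$ for some finite $D\subseteq\mathbb Z^n\times\mathbb Z$.*

The proof in [9] first passes to the full dimensional case, using the Hermite normal form and the integer Farkas lemma. It then invokes the result of [8] that the Chvátal-Gomory closure of $C$ is a polytope meeting the boundary of $C$ only in integer points. Finally, it observes that only finitely many splits can remove a vertex of this polytope.

Most of the difficulty lies in the result of [8]. Polyhedrality of the Chvátal-Gomory closure was later extended to all compact convex sets [10] and to certain unbounded ones [11]. The shortest treatment we know is that of Braun and Pokutta [5]. It uses the Kronecker-Weyl approximation theorem, a lemma that lifts cuts from faces, and induction on the dimension.

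In this note we prove Theorem 1.3 directly. We replace the Chvátal-Gomory closure by the relaxation obtained from the *coordinate disjunctions* $x_i\le k\ \vee\ x_i\ge k+1$, familiar from lift-and-project [4]. We show that this relaxation lies in a polytope whose vertices are integer points or relative interior points of $C$. Only compactness and elementary convexity are needed.

To our knowledge this use of the coordinate disjunctions (Lemmas 2.1 and 2.2) is new. The surrounding ideas are not:

- The plan of finding such a polytope, and the fact that an interior point survives all sufficiently thin splits, come from [9].
- Covering the sphere of normal directions by finitely many neighborhoods is a device from the work on Chvátal-Gomory closures; see [10] and [5, Lemma 7]. The discreteness of integer functionals on a rational subspace is also used in [5].
- It is standard that a split removes any extreme point lying strictly between its two hyperplanes; see [7] for a general statement about faces.

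Everything we need from these ideas is proved in Section 2. Sections 3 and 4 discuss the scope of the argument.

## 2. Proof of Theorem 1.3

If $C$ has at most one point, then every $C^{\pi,\pi_0}$ is either $C$ or $\emptyset$, and the theorem is immediate. Throughout this section, $C$ is therefore a compact strictly convex set with at least two points. Let $V\ne\{0\}$ be the linear subspace parallel to $\operatorname{aff}(C)$, let $e_1,\dots,e_n$ be the unit vectors, and set

$$K:=\bigcap_{i=1}^n\ \bigcap_{k\in\mathbb Z}C^{e_i,k},\qquad\qquad G:=\operatorname{relint}(C)\cup(C\cap\mathbb Z^n).$$

Since $C$ is bounded, $C^{e_i,k}=C$ when $|k|$ is large. Thus $K=SC_{D_0}(C)$ for a finite set $D_0$ of coordinate disjunctions.

We begin by showing that, in each direction, some point of $G$ bounds $K$ with room to spare.

**Lemma 2.1.** *For every $a\in V\setminus\{0\}$ there are $y\in G$ and $\varepsilon>0$ such that*

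$$\langle a,y-x\rangle\ \ge\ \varepsilon\,\|y-x\|_\infty\qquad\text{for all }x\in K.\tag{1}$$

*Proof.* Let $z$ maximize $\langle a,\cdot\rangle$ over $C$. No maximizer lies in $\operatorname{relint}(C)$, since from there one can move in direction $a$ and stay in $C$. By strict convexity, the midpoint of two distinct maximizers would be such a point, so $z$ is unique. Hence the affine function $h(x):=\langle a,z-x\rangle$ is positive on $C\setminus\{z\}$.

*Case 1: $z\notin\mathbb Z^n$.* Choose $i$ and $k\in\mathbb Z$ with $k<z_i<k+1$. The compact set $\{x\in C: x_i\le k\text{ or }x_i\ge k+1\}$ does not contain $z$, so $h\ge\delta$ on it for some $\delta>0$. The same inequality holds on its convex hull $C^{e_i,k}$, and hence on $K$. Since $\operatorname{relint}(C)$ is dense in $C$ and $h(z)=0$, there is $y\in\operatorname{relint}(C)$ with $h(y)\le\delta/2$. Then

$$\langle a,y-x\rangle=h(x)-h(y)\ge\delta/2\qquad\text{for all }x\in K.$$

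As $K$ is bounded, (1) holds for small $\varepsilon>0$.

*Case 2: $z\in\mathbb Z^n$.* The function $h(x)/\|x-z\|_\infty$ is continuous and positive on the compact set $\{x\in C:\|x-z\|_\infty\ge1\}$, so it is at least some $\varepsilon>0$ there. For each $i$, consider the linear inequality

$$h(x)\ \ge\ \varepsilon\,(x_i-z_i).$$

It holds for $x\in C$ with $x_i\ge z_i+1$ by the choice of $\varepsilon$. It holds for $x\in C$ with $x_i\le z_i$ because $h(x)\ge0$. It is therefore valid for $C^{e_i,z_i}$. Symmetrically, $h(x)\ge\varepsilon(z_i-x_i)$ is valid for $C^{e_i,z_i-1}$. All $2n$ of these inequalities hold on $K$, which gives (1) with $y=z$. □

**Lemma 2.2.** *There is a finite set $Y\subseteq G$ with $K\subseteq\operatorname{conv}(Y)$.*

*Proof.* For each $a$ in the unit sphere $S$ of $V$, take $y_a$ and $\varepsilon_a$ from Lemma 2.1. By compactness, there is a finite set $A\subseteq S$ such that the open sets $\{b:\|b-a\|_1<\varepsilon_a\}$, $a\in A$, cover $S$. Let $Y:=\{y_a:a\in A\}$.

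Suppose that $x\in K\setminus\operatorname{conv}(Y)$. Separation within $\operatorname{aff}(C)$ gives $b\in S$ with $\langle b,y-x\rangle<0$ for all $y\in Y$. Choose $a\in A$ with $\|b-a\|_1<\varepsilon_a$. By (1),

$$\langle b,y_a-x\rangle\ \ge\ \big(\varepsilon_a-\|b-a\|_1\big)\,\|y_a-x\|_\infty\ \ge\ 0,$$

a contradiction. □

The last lemma counts the sets $C^{\pi,\pi_0}$ rather than the pairs $(\pi,\pi_0)$. This is why lower dimensional sets need no separate treatment.

**Lemma 2.3.** *If $\operatorname{aff}(C)$ is rational and $y\in G$, then only finitely many distinct sets $C^{\pi,\pi_0}$ fail to contain $y$.*

*Proof.* An integer point of $C$ belongs to every $C^{\pi,\pi_0}$, so let $y\in\operatorname{relint}(C)$. Fix a rational point $w\in\operatorname{aff}(C)$ and a rational basis $v_1,\dots,v_d$ of $V$, short enough that $y\pm v_j\in C$ for all $j$. Write $y=w+\sum_j t_jv_j$, and let $q$ be a common denominator of the entries of $w,v_1,\dots,v_d$.

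Suppose that $y\notin C^{\pi,\pi_0}$, and let $f(x):=\langle\pi,x\rangle-\pi_0$. Then $0<f(y)<1$. Moreover, $|\langle\pi,v_j\rangle|<1$ for each $j$. Otherwise $f$ would be negative at one of the points $y\pm v_j$ and greater than $1$ at the other, so their midpoint $y$ would lie in $C^{\pi,\pi_0}$. It follows that $|f(w)|\le1+\sum_j|t_j|$.

Thus the numbers $f(w),\langle\pi,v_1\rangle,\dots,\langle\pi,v_d\rangle$ are bounded independently of $(\pi,\pi_0)$. They lie in $\frac1q\mathbb Z$, so they have only finitely many possible values. They determine $f$ on $\operatorname{aff}(C)$, and hence determine $C^{\pi,\pi_0}$. □

*Proof of Theorem 1.3.* Take $Y$ from Lemma 2.2. By Lemma 2.3, only finitely many distinct sets $C^{\pi,\pi_0}$ miss a point of $Y$. Form $D$ by adding to $D_0$ one pair $(\pi,\pi_0)$ for each of these sets. Every other set $C^{\pi,\pi_0}$ is convex and contains $Y$, so

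$$C^{\pi,\pi_0}\supseteq\operatorname{conv}(Y)\supseteq K\supseteq SC_D(C).$$

Hence $SC_D(C)\subseteq SC(C)$. The reverse inclusion holds by definition. □

## 3. Example without Strict Convexity

Strict convexity was used only once, to make the maximizer in Lemma 2.1 unique. Without it, Lemma 2.2 can fail even for a rational triangle.

**Example 3.1.** Let $C=\{x\in\mathbb R^2:x\ge0,\ x_1+x_2\le5/2\}$, and define $K$ and $G$ as in Section 2. The point

$$p=\left(\tfrac54,\tfrac54\right)=\tfrac34\left(1,\tfrac32\right)+\tfrac14\left(2,\tfrac12\right)$$

lies in $C^{e_1,1}$, and by symmetry in $C^{e_2,1}$. It satisfies every other coordinate disjunction, so $p\in K$. However, $p_1+p_2=5/2$, while every point of $G$ satisfies $x_1+x_2<5/2$. Thus $p\notin\operatorname{conv}(G)$.

## 4. Observation and Open Question

The proof applies unchanged to restricted families of splits. Let $C$ be as in Theorem 1.3, and let $F\subseteq\mathbb Z^n\times\mathbb Z$ contain the coordinate disjunctions. Considering only pairs from $F$ in the final step shows that $SC_F(C)=SC_D(C)$ for some finite $D\subseteq F$.

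Dadush, Dey and Vielma [9] raise the problem of extending Theorem 1.3 to the intersection of a strictly convex body with a rational polyhedron. We do not settle it here. The triangle of Example 3.1 is such an intersection, with a large disk as the body, so Lemma 2.2 does not carry over to that setting.
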